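# A CUBE-ROOT LAW FOR RECORD-KEEPING MONTE CARLO SEARCH ON A BROWNIAN PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Monte Carlo minimization by $M$ processors, each of which keeps only the best observation it has made and samples uniformly from the domain or from an interval centered at a stored location. For a Brownian objective function on the unit interval and a budget of $n$ observations known in advance, the smallest mean error of such a search decays polynomially in $n$, with exponent $(3/4+o(1))M^{1/3}$ as $M\to\infty$. The lower bound allows any communication between the processors and any adaptive choice of radii. The matching algorithm uses function values only through comparisons.

## 1 INTRODUCTION

Let $W$ be a standard Brownian motion on $[0,1]$, with minimum $f^*$ attained at $t^*$. A search observes $W$ at $n$ points, and its error $\Delta_n$ is the smallest observed value minus $f^*$.

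Calvin (1999) accelerated simple Monte Carlo search with a chain of $M$ processors. Each processor retains its own best observation and samples from a shrinking ball around the one retained by its predecessor. With probability tending to one, the chain does about as well as $n^{M-\eta}$ uniform observations, where $\eta>0$ is arbitrarily small. Calvin asked how the attainable rate depends on the number of stored observations. He also reported that the error has heavy tails in simulations.

We determine how far this design can be improved on average under the Wiener measure. We retain its two rules: each processor keeps its best observation, and samples are uniform on the domain or on an interval centered at a stored location. Everything else may be chosen adaptively. We prove three statements about these searches, for each large fixed $M$ and all large $n$.

- Every search has error at least $n^{-1/2}$, the order of simple Monte Carlo, with probability at least $n^{-\frac34M^{1/3}-O(M^{1/6})}$.
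- For each $\gamma\in(0,1)$, some search tuned to $n$ has error at most $\exp(-n^\gamma)$, except with probability at most $n^{-\frac34(1-\gamma)M^{1/3}+O(M^{1/6}\log M)}$.
- Consequently the smallest mean error is $n^{-\frac34M^{1/3}+O(M^{1/6}\log M)}$.

So the acceleration can be made almost exponential in probability, while in the mean it remains polynomial. Doubling the exponent of the mean error takes about eight times as many processors.

For nonadaptive algorithms the optimal mean error on the Wiener space has order $n^{-1/2}$ (Ritter 1990). Calvin (1997) obtained order $n^{-(1-\delta)}$ in distribution with a forerunner of the chain. With growing memory, Calvin, Hefter, and Herzwurm (2017) attained every polynomial order in the mean. Grill, Valko, and Munos (2018) attained error $\epsilon$ with probability $1-\epsilon$ from an expected $O(\log^2(1/\epsilon))$ observations. The best earlier lower bound that we know for our searches is $\exp(-cn/\log n)$, which holds for all algorithms and does not involve $M$ (Calvin 2007).

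The idea that a second, nearly optimal valley can trap an algorithm that must keep its best point appears in the discrete setting in Doerr and Lengler (2017). Here a processor has many chances to leave the wrong valley, and the problem is to find the most likely Brownian shape that traps all $M$ processors.

Section 2 defines the searches, and Section 3 proves the lower bound. Section 4 studies where the records of simple Monte Carlo fall. Section 5 uses this to construct the matching algorithm.

## 2 RECORD-KEEPING SEARCH

Let $f$ be continuous on $[0,1]$, and put $f=+\infty$ elsewhere. An *$M$-processor record search* has $M$ processors, each storing at most one pair $(t,f(t))$. All are initially empty, and an empty processor has stored value $+\infty$.

At each step a controller selects a processor and a search interval. The interval is either $[0,1]$ or $[x-r,x+r]$, where $r\ge0$ and $x$ is a location currently stored by any processor. The selected processor observes $f$ at a fresh uniform point of the interval. It replaces its stored pair if and only if the new value is smaller.

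The controller's choices may depend measurably on $n$, on all past observations, and on auxiliary randomization. It takes at least one and at most $n$ steps. In dimension one, Calvin's chain is a record search, with $M$ steps per iteration.

Throughout, $C$ denotes an absolute constant and $c$ a positive constant that may depend on $M$. Both may change from line to line. We assume $M\ge M_0$ for a large absolute constant $M_0$. Lebesgue measure is written $|\cdot|$. Almost surely, all level sets of $W$ have measure zero.

We use the following classical facts.

**Local times** (Ray–Knight theorem; see Borodin and Salminen 2002, Chapter V). Run Brownian motion from $0$ until it hits $h>0$, and let $\ell(y)$ be its occupation density. Then $(\ell(y))_{0\le y\le h}$ has the law of $(\|Y(y)-Y(h)\|^2)_{0\le y\le h}$, where $Y$ is a planar Brownian motion. Given these values, $(\ell(-y))_{y\ge0}$ is a squared Bessel process of dimension zero. This is a nonnegative martingale that is absorbed at $0$ by time $y$ with probability $\exp(-\ell(0)/(2y))$.

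**The path seen from its minimum.** Put $X(s)=W(t^*+s)-f^*$ for $-t^*\le s\le1-t^*$, and $X_T(s)=\sqrt T\,X(s/T)$. Let $(R(s))_{s\ge0}$ and $(R(-s))_{s\ge0}$ be independent three-dimensional Bessel processes started at $0$. The minimizer $t^*$ has the arcsine law, and given $t^*$ the two sides of $X$ are independent Brownian meanders (Denisov 1984). A meander of length $s$ has density $\sqrt{\pi s/2}/R(s)$ with respect to the Bessel process (Imhof 1984). Hence, for measurable $\Phi\ge0$,

$$
E\,\Phi(X_T)=\frac12\int_0^T E\left[\frac{\Phi(R|_{[-s,T-s]})}{R(-s)R(T-s)}\right]ds. \tag{1}
$$

**Records.** The successive lower record values of independent uniform variables on $(0,1)$ form a Poisson process with intensity $du/u$ (Resnick 1987, Section 4.1).

## 3 A LOWER BOUND

The unfavorable paths have a wide valley at the left end of the interval and a narrow, slightly deeper valley at the right end. A processor in the wide valley cannot sample the narrow one without also sampling its own. It therefore tends to descend on the wrong side, and each descent makes the other side harder to enter.

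We first make this precise for a fixed function. Put $\sigma=1/(16M)$ and

$$
\nu(y)=|\{t\in[0,\tfrac12]:f(t)<y\}|,\qquad \rho(y)=|\{t\in(\tfrac12,1]:f(t)<y\}|.
$$

**Lemma 1** *Suppose that the level sets of $f$ have measure zero and that $|f(t)-t|\le\sigma$ on $[0,\frac12]$. Let $v$ satisfy $\nu(v)>0$ and $\rho(v)<\frac12$. For any $M$-processor record search, the probability that no location in $(\frac12,1]$ is stored during $n$ steps is at least*

$$
(2\sigma)^M(1-2\rho(v))^n\exp\left(-M\int_v^\infty\frac{d\rho(y)}{\nu(y)}\right).
$$

*Proof.* Call the search *trapped* as long as both of the following hold:

- no location in $(\frac12,1]$ has been stored;
- for each $j$, the $j$th processor to become nonempty did so at a location at most $(4j-2)\sigma$.

While the search is trapped, that processor's value is at most $(4j-1)\sigma$, so its location is at most $4j\sigma\le\frac14$. Thus any search interval that meets $(\frac12,1]$ contains $[0,\frac12]$.

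Define the nonincreasing function

$$
g(y)=\exp\left(-\int_v^{\max(y,v)}\frac{d\rho}{\nu}\right).
$$

Give weight $g(y)$ to a processor storing a finite value $y$, and weight $2\sigma g(\infty)$ to an empty one. Let $Z_i$ be the product of the weights after $i$ steps if the search is trapped, and $0$ otherwise. We claim that

$$
E[Z_{i+1}\mid\text{past}]\ge(1-2\rho(v))Z_i. \tag{2}
$$

Assume that the search is trapped and has not stopped, and condition on the selected processor and interval $I$. There are three cases.

*The processor is empty.* Suppose that $j-1$ processors are nonempty. Then $I$ contains a point $x\in[0,4(j-1)\sigma]$, namely its center or $0$. An observation outside $[0,1]$ changes nothing. The set $I\cap[0,1]$ either lies in $[0,x+2\sigma]$ or contains $[x,x+2\sigma]$. So, given that the observation falls in $[0,1]$, it is at most $x+2\sigma$ with probability at least $2\sigma$. In that event the search stays trapped and the new weight is at least $g(\infty)$. Hence $Z$ does not decrease in expectation.

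*The processor is nonempty and $I$ misses $(\frac12,1]$.* The search stays trapped and the weight cannot decrease.

*The processor stores a finite value $y$ and $I\supset[0,\frac12]$.* Count its new weight as $0$ if it moves to $(\frac12,1]$. The expected change in its weight is at least

$$
\frac1{|I|}\left(\int_{-\infty}^y(g(z)-g(y))\,d\nu(z)-g(y)\rho(y)\right).
$$

For $y>v$, Fubini's theorem and the identity $-dg=g\,d\rho/\nu$ on $(v,\infty)$ show that the integral equals $\int_v^y g\,d\rho$, which is at least $g(y)(\rho(y)-\rho(v))$. For $y\le v$ the integral vanishes and $\rho(y)\le\rho(v)$. In both cases the expected change is at least $-2\rho(v)g(y)$.

This proves (2). The probability of being trapped after $n$ steps is at least $EZ_n$, and $Z_0=(2\sigma g(\infty))^M$. ∎

Both valleys will be produced by the following standard type of estimate.

**Lemma 2** *Let $Y$ be a standard Brownian motion in dimension one or two, let $e$ be a unit vector, and let $a\ge0$ and $0<\epsilon\le\frac12$. With probability at least $\epsilon^{a^2/8+C}$,*

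$$
\left\|Y(t)-a\left(\sqrt{t+\epsilon}-\sqrt\epsilon\right)e\right\|\le\sqrt{t+\epsilon} \tag{3}
$$

*for all $t\le\frac12$.*

*Proof.* First let $a=0$, and put $t_i=(2^i-1)\epsilon$. Suppose that $\|Y(t_i)\|\le\frac12\sqrt{2^i\epsilon}$. By scaling, with conditional probability at least an absolute positive constant, $\|Y\|\le\sqrt{2^i\epsilon}$ on $[t_i,t_{i+1}]$ and $\|Y(t_{i+1})\|\le\frac12\sqrt{2^{i+1}\epsilon}$. At most $\lceil\log_2(1/\epsilon)\rceil$ such intervals are needed, which gives $\epsilon^C$.

By the Cameron–Martin formula and $\cosh\ge1$, shifting a symmetric set of paths by $\varphi$ multiplies its probability by at least $\exp(-\frac12\int\|\varphi'\|^2)$. For the shift in (3), $\frac12\int_0^{1/2}\|\varphi'\|^2\le\frac{a^2}8\log(1/\epsilon)$. ∎

Now take $f=W$, and put

$$
a=\sqrt2\,M^{1/6},\qquad b=2M^{1/6}.
$$

**Lemma 3** *There are $K,y^*>0$, depending only on $M$, such that for all small $u>0$ the following hold together with probability at least $c\,u^{a^2/4+b^2/8+C}$:*

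*(i) $|W(t)-t|\le\sigma$ and $W(t)\ge-u$ on $[0,\frac12]$, and $W(1)\le-2u$;*

*(ii) $\nu(y)\ge\frac12(b-3)^2y^2$ and $\rho(y)\le y^2/(a-2)^2$ for $Ku\le y\le y^*$.*

*Proof. The left half.* Fix $h>0$ with $2h\le\sigma$ and $8(b+2)^2h\le1$, and put $y^*=h/2$. Let $\tau$ be the time at which $W$ hits $h$. Represent the occupation density $\ell$ up to time $\tau$ by a planar Brownian motion $Y$, as in Section 2.

Require (3) on $[0,h/2]$, with $b$ in place of $a$ and with $\epsilon=u$. Then $\|Y\|\le(b+1)\sqrt h$ on this interval. Require also that $\|Y\|\le(b+2)\sqrt h$ on $[h/2,h]$ and that $\|Y(h)\|\le\sqrt u$. This has conditional probability at least $cu$, since the transition density of Brownian motion killed on leaving a disc is positive and continuous in the interior.

Now $\ell(0)\le u$. The martingale $\ell(-y)$ reaches $2u$ with probability at most $\frac12$. So with conditional probability at least $e^{-1/2}-\frac12>0$, we have $\ell\le2u$ on $[-u,0]$ and $\ell=0$ below $-u$. In that event $W\ge-u$ on $[0,\tau]$, and

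$$
\tau=\int\ell(y)\,dy\le4(b+2)^2h^2+2u^2\le h.
$$

Finally require $|W(\tau+t)-h-t|\le h$ for $0\le t\le\frac12-\tau$, which has conditional probability at least $c$.

These requirements concern only $W|_{[0,1/2]}$, and they have probability at least $cu^{b^2/8+C}$. They give $W(t)\ge-u$ and $|W(t)-t|\le2h\le\sigma$ on $[0,\frac12]$. For $(b+1)^2u\le z\le y^*$ they also give

$$
\sqrt{\ell(z)}\ge(b-1)\sqrt{z+u}-(b+1)\sqrt u\ge(b-2)\sqrt z.
$$

Since $\nu(y)\ge\int_0^y\ell$, the bound on $\nu$ follows when $K$ is large.

*The right half.* The process $V(t)=W(1-t)-W(1)$, $t\le\frac12$, is a Brownian motion independent of the left half. Require (3) for $V$ on $[0,\frac14]$, with $e=1$ and $\epsilon=u^2$. This has probability at least $u^{a^2/4+C}$, and it places $V(\frac14)$ in $[1,a+1]$.

Require also that $V\ge\frac14$ on $[\frac14,\frac12]$ and that $V(\frac12)-W(\frac12)\in[2u,3u]$. Since $W(\frac12)\in[\frac38,\frac58]$, positivity of the killed transition density gives conditional probability at least $cu$.

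Then $W(1)\in[-3u,-2u]$. Moreover $W\ge\frac18$ on $[\frac12,\frac34]$, and

$$
W(1-t)\ge(a-1)\sqrt t-(a+3)u,\qquad 0\le t\le\tfrac14 .
$$

Thus $\rho(y)\le(y+(a+3)u)^2/(a-1)^2$ for $0\le y\le y^*$. The bound on $\rho$ follows when $K$ is large. ∎

**Theorem 1** *Let $M\ge M_0$ and $n\ge n_0(M)$. Every $M$-processor record search applied to $W$ satisfies*

$$
P\left(\Delta_n\ge n^{-1/2}\right)\ge n^{-\frac34M^{1/3}-CM^{1/6}}.
$$

*This remains true if the controller is told the whole path $W$ in advance.*

*Proof.* Put $u=n^{-1/2}$ and $v=Ku$, and fix a path as in Lemma 3. Since $\rho(v)\le K^2/n$, we have $(1-2\rho(v))^n\ge c$. Integration by parts gives

$$
\begin{aligned}
\int_v^\infty\frac{d\rho}{\nu}
&\le\frac1{\nu(y^*)}+\frac2{(b-3)^2}\left(\frac{\rho(y^*)}{(y^*)^2}+2\int_v^{y^*}\frac{\rho(y)}{y^3}\,dy\right)\\
&\le\frac1c+\frac{4\log(1/u)}{(a-2)^2(b-3)^2}.
\end{aligned}
$$

Lemma 1 concerns a fixed function, so it applies whatever the controller knows about the path. If no location in $(\frac12,1]$ is stored, then $\Delta_n\ge u$ by (i). Therefore $P(\Delta_n\ge u)\ge cu^\kappa$, where

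$$
\kappa=\frac{a^2}4+\frac{b^2}8+\frac{4M}{(a-2)^2(b-3)^2}+C=\frac32M^{1/3}+O(M^{1/6}). \tag{4}
$$

The factor $c$ is absorbed for large $n$. ∎

The first three terms in (4) are the costs of making one valley narrow, making the other wide, and misdirecting all the processors. Their product is about $M/8$ for any large $a$ and $b$. This is the source of the cube root.

## 4 RECORDS OF SIMPLE MONTE CARLO

For a nonnegative path $\omega$, write $\mu_\omega(y)=|\{s:\omega(s)\le y\}|$. Fix $W$ and observe it at independent uniform points $U_1,U_2,\ldots$ of $[0,1]$. The variables $\mu_X(W(U_i)-f^*)$ are independent and uniform on $(0,1)$, and given these variables the locations are independent. By the marking theorem, the locations of the successive records form a Poisson process, and

$$
P(\text{no record falls in }G\mid W)=\exp\left(-\int_G\frac{dt}{\mu_X(W(t)-f^*)}\right). \tag{5}
$$

We need to bound the probability that $m$ independent searches all fail to place a record near $t^*$. The next lemma shows that no shape of the path makes this much more likely than the shape used in Section 3.

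The proof uses an integral of the inverse square of the height above the minimum, a functional that also appears in Calvin, Hefter, and Herzwurm (2017). We need its exponential moments up to the critical coefficient $1/8$ of Hardy's inequality.

**Lemma 4** *Let $0<\theta\le\frac14$, $m\ge1$, $y_0>0$, and $y_i=y_0e^{i\theta}$. Let $\tau_i$ be the first positive time at which $R=y_i$. For an integer $L\ge1$ put*

$$
H=\int_0^{\tau_L}\frac{I_{\{R(s)\ge y_0/2\}}}{\mu_R(R(s))}\,ds,
$$

*where $\mu_R$ counts both sides of $R$. Then, with $C_\theta$ depending only on $\theta$,*

$$
Ee^{-mH}\le C_\theta\,(C\theta^{-3/2})^L\exp\left(-\tfrac32(1-4\theta)m^{1/3}\theta L\right).
$$

*Proof.* Write $R(s)=\|B(s)\|$ for $s\ge0$, where $B$ is a three-dimensional Brownian motion. For $1\le i\le L$ put $\delta_i=y_i-y_{i-1}\le y_{i-1}/2$ and

$$
T_i=\min\left(\delta_i^2,\ \inf\{t:\|B(\tau_{i-1}+t)-B(\tau_{i-1})\|=\delta_i\}\right).
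$$

The interval $[\tau_{i-1},\tau_{i-1}+T_i]$ lies in $[\tau_{i-1},\tau_i]$, and on it $y_{i-1}/2\le R\le y_i$. Hence $H\ge\sum_iT_i/\mu_R(y_i)$.

Define

$$
\alpha_i=\frac{\delta_i^2}{2T_i},\qquad \beta_i=\frac{\theta\,\mu_R(y_i)}{4y_i^2},\qquad \lambda=e^{-4\theta}.
$$

The product of $mT_i/\mu_R(y_i)$, $\lambda\alpha_i$, and $\lambda\beta_i$ is

$$
m\lambda^2\theta(1-e^{-\theta})^2/8\ \ge\ m\theta^3e^{-10\theta}/8 .
$$

By the arithmetic–geometric mean inequality, their sum is at least $\frac32(1-4\theta)m^{1/3}\theta$. It therefore suffices to prove that

$$
E\exp\Big(\lambda\sum_{i=1}^L(\alpha_i+\beta_i)\Big)\le C_\theta(C\theta^{-3/2})^L. \tag{6}
$$

*The occupation terms.* Put $q(r)=r^2+\theta y_0^2$ and

$$
U(r)=\frac{I_{\{r\le y_L\}}}{8(1+\theta)q(r)}.
$$

For $r\le y_L$, summing a geometric series gives

$$
\frac{\lambda\theta}4\sum_{i:\,y_i\ge r}y_i^{-2}\le\frac{e^{-2\theta}}{8\max(r,y_0)^2}\le U(r).
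$$

Consequently $\lambda\sum_i\beta_i\le\int_{-\infty}^\infty U(R(s))\,ds$.

Let $w(r)=q(r)^{-1/4}+\theta q(y_L)^{-1/4}$. Regarded as a radial function in three dimensions, $w$ is smooth and

$$
\tfrac12\nabla^2w=-\tfrac34q^{-5/4}+\tfrac58r^2q^{-9/4}\le-\tfrac18q^{-5/4}\le-Uw.
$$

By Itô's formula,

$$
S(t)=w(R(t))\exp\Big(\int_0^tU(R(s))\,ds\Big)
$$

is a positive supermartingale. Put $D=\sup w/\inf w$, so that $D\le C_\theta e^{\theta L/2}$. Then $E\exp(\int_0^\infty U(R))\le D$. The negative half-axis has the same law and is independent of the positive one, so it contributes a factor of at most $D$ to (6).

*The crossing terms.* On $[\tau_{i-1},\tau_{i-1}+T_i]$, the value of $w(R)$ grows by a factor of at most $\sqrt2$, and the integral of $U(R)$ is at most $\frac18$. Hence $S(\tau_{i-1}+T_i)\le2S(\tau_{i-1})$.

The variable $\alpha_i$ is independent of the past $\mathcal F_{\tau_{i-1}}$ of $B$. Lévy's maximal inequality gives $P(\alpha_i\ge z)\le2P(\|B(1)\|^2/2\ge z)$ for $z>\frac12$. Therefore

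$$
Ee^{\lambda\alpha_i}\le e^{1/2}+2(1-\lambda)^{-3/2}\le C\theta^{-3/2}.
$$

By optional stopping between $\tau_{i-1}+T_i$ and $\tau_i$,

$$
E\left[S(\tau_i)e^{\lambda\alpha_i}\mid\mathcal F_{\tau_{i-1}}\right]\le C\theta^{-3/2}S(\tau_{i-1}).
$$

Iterate this bound, and use the supermartingale property before $\tau_0$ and after $\tau_L$. The result is

$$
E\exp\Big(\lambda\sum_i\alpha_i+\int_0^\infty U(R(s))\,ds\Big)\le D\,(C\theta^{-3/2})^L.
$$

Multiplying by the factor $D$ from the negative half-axis gives (6). ∎

We next pass from $R$ to $X$. The density in (1) has only finitely many moments, so a direct use of Hölder's inequality would spoil the constant in the exponent. Averaging over $T$ avoids this loss.

Let $N$ be a large parameter. Call a quantity *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in the stage index $j$ used below.

**Lemma 5** *Let $F$ and $\tilde F$ be measurable functionals with values in $[0,1]$. Suppose that $F(x)\le\tilde F(\omega)$ whenever $x$ is a nonnegative continuous path on a unit interval containing $0$, and $\omega$ is a nonnegative continuous extension of $s\mapsto\sqrt T\,x(s/T)$ to the real line, for some $T\in[1,2]$. Then*

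$$
EF(X)\le N\,E\tilde F(R)+\epsilon_N,
$$

*where $\epsilon_N$ is negligible and does not depend on the functionals.*

*Proof.* Apply (1) to the functional $\Phi$ defined by $\Phi(X_T)=F(X)$, and integrate over $T\in[1,2]$. This gives

$$
EF(X)\le E[\tilde F(R)\,\Xi_-\Xi_+],\qquad \Xi_\pm=\int_0^2\frac{ds}{R(\pm s)}.
$$

By the stochastic differential equation of the Bessel process, $R(\pm2)-\Xi_\pm$ is Gaussian. So $\Xi_-\Xi_+$ has moments of all orders. Take $\epsilon_N=E[\Xi_-\Xi_+;\ \Xi_-\Xi_+>N]$. ∎

From now on put

$$
k=\lceil M^{1/6}\rceil,\qquad m=M-18k^4,\qquad h_j=N^{(3-j)/2}.
$$

Since $M$ is large, $k\ge5$, $m\ge k^3$, and $m^{1/3}=M^{1/3}-O(1)$.

Call the path *regular at stage $j$* if

(a) $X(s)\le h_j$ for all $s$ in its domain with $|s|\le N^{2-j}$, and

(b) the set $\{X\le h_j\}$ contains no more than $6k^3$ points whose mutual distances all exceed $N^{4-j}$.

For $j\ge k+5$ define

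$$
G_j=\{t\in[0,1]:|t-t^*|\le N^{k-j},\ W(t)-f^*>h_j\},
$$

and let $H_j$ be the integral in (5) with $G=G_j$.

**Lemma 6** *Let $N$ be sufficiently large in terms of $M$. For each $j\ge5$, the path fails to be regular at stage $j$ with probability at most $N^{-k^3}$. For each $j\ge k+5$,*

$$
Ee^{-mH_j}\le N^{-k\left(\frac34M^{1/3}-CM^{1/6}\log M\right)}.
$$

*Proof.* Write $h=h_j$, and let $\omega$ be an extension of a rescaling of $X$ as in Lemma 5.

If (a) fails, then $\omega$ exceeds $h$ somewhere on $|s|\le2h^2/N$. For $R$ this has negligible probability.

If (b) fails, then on one half-axis $\{\omega\le\sqrt2h\}$ contains $3k^3+1$ points separated by more than $Nh^2$. A three-dimensional Brownian motion started at any point $x$ visits the ball of radius $r$ about the origin at some time after $s$ with probability at most

$$
E\frac r{\|x+B(s)\|}\le\frac r{\sqrt s}.
$$

Apply the strong Markov property at successive returns to the ball, waiting a time $Nh^2$ after each. For $R$ the event then has probability at most $2(2/N)^{3k^3/2}$. Lemma 5 now gives the first assertion.

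For the second, put $d=N^{k-j}\le\frac12$. The domain of $X$ contains $[0,d]$ or $[-d,0]$. By symmetry we may restrict to the first case, at the cost of a factor $2$. Since $\mu_\omega(\sqrt Ty)\ge T\mu_X(y)$, a change of variables gives

$$
H_j\ge\int_0^d\frac{I_{\{\omega(s)\ge2h\}}}{\mu_\omega(\omega(s))}\,ds.
$$

Apply Lemma 4 with $\theta=M^{-1/6}$, $y_0=4h$, and the largest $L$ for which $y_L\le\sqrt{d/N}$. Then

$$
\theta L=\tfrac12(k-4)\log N+O(1).
$$

The probability that $\tau_L>d$ is negligible, since $\tau_L/y_L^2$ has a fixed law with an exponential tail. Lemma 5 yields

$$
Ee^{-mH_j}\le c^{-1}N^{\,1-(k-4)\left(\frac34m^{1/3}-CM^{1/6}\log M\right)}
$$

up to a negligible term. The claim follows because $M^{1/3}\le kM^{1/6}$. ∎

## 5 ADAPTIVE MONTE CARLO WITH FREEZING

In the chain of Calvin (1999), a location stops guiding the next processor as soon as its owner finds a better one, even if the better one lies in the wrong valley. Our algorithm lets any processor serve as a guide. A processor that sets a record in a new place stops observing for a while, and the others search around its location. A single record near $t^*$, set by any active processor during the last $k$ stages, is then enough to keep $t^*$ in the search region.

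Fix $\gamma\in(0,1)$, and put

$$
N=n^{(1-\gamma)/(k+5)},\qquad J=\lceil n^\gamma\rceil+k+5.
$$

The controller simulates a continuous clock. Stage $1$ is the time interval $(0,N]$, and stage $j\ge2$ is $(N^{j-1},N^j]$.

**Sampling.** Stage $j$ has a region $D_j$, which is a disjoint union of permitted search intervals. Each unfrozen processor makes observations at the times of a Poisson process of rate $|D_j|$. For each observation, one of the intervals is chosen with probability proportional to its length. The observation is thus uniform on $D_j$.

**Freezing.** A processor is *eligible* in stage $j\ge5$ if it was unfrozen throughout stage $j-1$. Suppose that an eligible processor stores a new location whose distance from every location already frozen in this stage exceeds $N^{4-j}$. It is then frozen, and makes no observations until the end of stage $j+k$.

**Regions.** For $j\le k+4$ let $D_j=[0,1]$. For $j\ge k+5$, start with the intervals of radius $3N^{k+4-j}$ about the locations frozen in stages $j-k,\ldots,j-1$. These locations remain stored throughout stage $j$. While two intervals intersect, delete the shorter and triple the radius of the other, breaking ties arbitrarily. This can only enlarge the union. Let $D_j$ be the final union.

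The search stops after stage $J$, or after $n$ observations, or when a region is empty. If it has made no observation by then, it makes one on $[0,1]$.

This is an $M$-processor record search. Besides the stored pairs, the controller needs only the clock and the stage in which each processor was last frozen. Function values enter only when a processor compares a new value with its stored one.

**Theorem 2** *Let $M\ge M_0$, $\gamma\in(0,1)$, and $n\ge n_0(M,\gamma)$. The search just described, applied to $W$, satisfies*

$$
P\left(\Delta_n>\exp(-n^\gamma)\right)\le n^{-\frac34(1-\gamma)M^{1/3}+CM^{1/6}\log M}.
$$

*Proof.* In every stage, $|D_j|\le6M3^MN^{k+4-j}$. Without the budget, the number of observations is therefore stochastically dominated by a Poisson variable of mean $6M^23^MJN^{k+4}=O(n/N)$. It exceeds $n$ with negligible probability, so we may ignore the budget. Also, $J$ is bounded by a fixed power of $N$, so a sum of $J$ negligible terms is negligible.

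Let $\Pi_1,\ldots,\Pi_M$ be Poisson processes of unit intensity on $\mathbb R\times(0,\infty)$, independent of each other and of $W$. The first coordinate is location and the second is time. We realize the search by letting processor $i$, while unfrozen, observe exactly those points of $\Pi_i$ that lie in the current region.

Call a point of $\Pi_i$ a *record* if its location is in $[0,1]$ and its value is below the values at all earlier points of $\Pi_i$, whether observed or not. A record that is observed is necessarily stored. Given $W$, the records of the different $\Pi_i$ are independent and obey (5).

Consider three events.

- $E_1$: the path is regular at every stage $5\le j\le J+1$.
- $E_2$: for every $i$ and every $5\le j\le J+1$, the process $\Pi_i$ has a point during stage $j-1$ whose location is in $[0,1]$ and within $N^{2-j}$ of $t^*$.
- $E_3$: for every $k+5\le j\le J$, more than $18k^4$ of the $\Pi_i$ have a record in $G_j$ during stages $j-k,\ldots,j-1$.

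*The events are likely.* Lemma 6 gives $P(E_1^c)\le JN^{-k^3}$. Each count in $E_2$ has conditional mean at least $N-1$, so $P(E_2^c)$ is negligible.

Fix a path in $E_1$. If $\Pi_i$ has no record in $G_j$ during stages $j-k,\ldots,j-1$, then one of the following occurs.

1. It has no record in $G_j$ at any time. This has probability $e^{-H_j}$.
2. It has a point in $G_j$ by time $N^{j-k-1}$. This has probability at most $|G_j|N^{j-k-1}\le2/N$.
3. It has a record in $G_j$ after time $N^{j-1}$. Then it has no point with value at most $f^*+h_j$ by that time. By (a), this has probability at most $e^{-N}$.

If the requirement in $E_3$ fails for $j$, then at least $m$ of the $\Pi_i$ have no such record. Conditional independence gives

$$
P(E_1\cap E_3^c)\le\sum_j2^ME\left(e^{-H_j}+3/N\right)^m\le4^M\sum_j\left(Ee^{-mH_j}+(3/N)^m\right).
$$

By Lemma 6 and $m\ge k^3\ge kM^{1/3}$, the probability that one of the three events fails is at most

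$$
c^{-1}J\,N^{-k\left(\frac34M^{1/3}-CM^{1/6}\log M\right)}.
$$

Since $J\le n$ and $N^k=n^{(1-\gamma)k/(k+5)}$, this is within the stated bound.

*On these events the search succeeds.* We prove by induction that

$$
D_j\supset\{t\in[0,1]:|t-t^*|\le N^{k-j}\},\qquad j\le J. \tag{7}
$$

This is clear for $j\le k+4$. Let $j\ge k+5$, and assume (7) for all earlier stages.

Let $5\le l\le j$. A processor that is eligible in stage $l$ has observed, during stage $l-1$, the point supplied by $E_2$. By (a), its stored value from then on is at most $f^*+h_l$. The locations frozen in stage $l$ have mutual distances exceeding $N^{4-l}$, so by (b) there are at most $6k^3$ of them.

It follows that at most $(2k+1)6k^3\le18k^4$ processors become frozen in stages $j-2k-1,\ldots,j-1$. All the others are unfrozen throughout stages $j-k-1,\ldots,j-1$. By $E_3$, one of these has a record at some $t\in G_j$ in a stage $l$ with $j-k\le l\le j-1$.

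This processor is eligible in stage $l$. Since $G_j\subset D_l$ by (7), it observes and stores $t$. Either it is frozen at $t$, or a location within $N^{4-l}$ of $t$ has already been frozen in stage $l$. In both cases some location frozen in stage $l$ is within $N^{k+4-j}+N^{k-j}$ of $t^*$. The interval of radius $3N^{k+4-j}$ about that location gives (7) for $j$.

Finally, the same count shows that some processor is unfrozen throughout stage $J$. By (7), $E_2$, and (a), it observes a value at most $f^*+h_{J+1}$. For $N\ge e^2$ we conclude that

$$
\Delta_n\le N^{(2-J)/2}\le\exp(-n^\gamma).\qquad∎
$$

The two bounds together give the main result.

**Theorem 3** *Let $e_M(n)$ be the infimum of $E\Delta_n$ under the Wiener measure over all $M$-processor record searches with budget $n$. There are absolute constants $C$ and $M_0$ such that, for $M\ge M_0$ and $n\ge n_0(M)$,*

$$
n^{-\frac34M^{1/3}-CM^{1/6}}\le e_M(n)\le n^{-\frac34M^{1/3}+CM^{1/6}\log M}.
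$$

*Proof.* The lower bound follows from Theorem 1 and $E\Delta_n\ge n^{-1/2}P(\Delta_n\ge n^{-1/2})$.

For the upper bound use Theorem 2 with $\gamma=M^{-1/6}$. The error is at most $Q=\max W-\min W$, which has Gaussian tails, and

$$
E\Delta_n\le\exp(-n^\gamma)+nP\left(\Delta_n>\exp(-n^\gamma)\right)+E[Q;\ Q>n].
$$

The factors $n^{-1/2}$ and $n$ are absorbed by increasing $C$. ∎

Processors may be left idle, so a polynomial lower bound also holds for every $M<M_0$.

Theorems 1 and 2 also show that, under the Wiener measure, heavy tails of the kind reported by Calvin (1999) cannot be removed by changing the radii or the communication pattern. To leading order in $M$, the best exponent for the failure probability is $\frac34M^{1/3}$ whether the tolerance is $n^{-1/2}$ or any smaller power of $n$.

The proof of the lower bound uses both rules of a record search. It does not cover algorithms that restart a processor or that sample around points which are not stored. The algorithm of this section needs $n$ in advance. We do not know whether the constant $3/4$ can be attained without that knowledge, or whether the factor $1-\gamma$ in Theorem 2 is necessary.
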